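# Determining the limits of activation pathway recovery in Deep Convolutional Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how dense an activation pathway can be before no algorithm can recover it. We work in the Deep Convolutional Sparse Coding (DCSC) model of Murray and Tanner [1], whose bound on the number of activations per stripe scales as $\mu^{-2}$ in the coherence $\mu$, subject to an error inherited from earlier layers. We prove a converse which applies to every decoder and needs no noise. For large networks with $N$ neurons, depth $L\ge2$ and dynamic range $\kappa$ above an absolute constant, in the regime where random signs help a single layer, the largest stripe sparsity that can be guaranteed is of order
$$\max\left\{\frac1\mu,\ \frac{1}{\kappa^2\mu^2\ln N\,(L+\ln N)}\right\}.$$
Once $L\ge1/\mu$ it is exactly $\lceil1/\mu\rceil$. With one more activation per stripe, there are networks on which every decoder fails with high probability.

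## 1 Introduction

Sparse coding offers one of the few settings in which the features computed by a Deep Convolutional Neural Network (DCNN) can be proved correct. Papyan, Romano and Elad [2] modelled data as the output of a cascade of convolutional dictionaries, and viewed the forward pass as an estimator of the sparse codes in this cascade. Their guarantees allow on the order of $\mu^{-1}$ activations per stripe, a restriction known as the square-root bottleneck.

To pass this bottleneck, Murray and Tanner [1] placed random signs between the layers and adapted the single layer analysis of Schnass and Vandergheynst [3]. Their bound scales as $\mu^{-2}$, but deteriorates with the dynamic range of the activations and with the error accumulated over earlier layers. Both losses look like weaknesses of thresholding. Below the bottleneck, layered basis pursuit suffers from neither on noiseless data [2], so one might hope that a better decoder would remove them above it too.

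We show that no decoder does. We construct incoherent networks in which each layer discards a little information, so that the unknown magnitudes of some activations hide the presence of others. The resulting bound is tight up to an absolute constant simultaneously in coherence, depth, size and dynamic range. For deep networks it is exact, and random signs improve on the deterministic guarantee by only a factor of about two.

## 2 Recovering activation pathways with an arbitrary decoder

### 2.1 The DCSC model

**Definition 2.1 (DCSC network).** A vector $\mathbf x^{(l)}\in\mathbb R^{n_lM}$ has $n_l$ channels at each of $M$ cyclically ordered sites, with $n_0=1$. The columns of $\mathbf A^{(l)}\in\mathbb R^{n_{l-1}M\times n_lM}$ are all the spatial shifts of $n_l$ unit norm filters, each supported within $w_l$ consecutive sites. The diagonal matrices $D^{(l)}$ have independent uniform $\pm1$ diagonal entries. An input $\mathbf x^{(L)}$ generates
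$$\mathbf x^{(l-1)}=\mathbf A^{(l)}D^{(l)}\mathbf x^{(l)},\qquad l=L,\dots,1,$$
and its *activation pathway* is $(\operatorname{supp}\mathbf x^{(l)})_{l=1}^L$. The *size* of the network is $M\sum_{l=1}^Ln_l$. Its *coherence* is the largest absolute inner product between distinct columns of any one $\mathbf A^{(l)}$.

A *stripe* at layer $l$ consists of $(2w_l-1)n_l$ cyclically consecutive entries. The columns that overlap a given column all belong to one stripe. As in [2] we leave the widths $w_l$ free, whereas [1] ties them together by a recursion. Our examples have equal widths, which agrees with that recursion for $L\le2$. We set the model noise to zero, which only strengthens a converse.

**Definition 2.2 (Risk).** A representation is *admissible* if each stripe has at most $S$ nonzeros and every nonzero has magnitude in $[1,\kappa]$. Let $H$ be the event that $\mathbf x^{(1)},\dots,\mathbf x^{(L)}$ are all admissible. A *decoder* is any measurable function of $\mathbf x^{(0)}$, the dictionaries, the signs and the cardinalities $|\operatorname{supp}\mathbf x^{(l)}|$. Its *risk* is
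$$\sup_{\mathbf x^{(L)}}\ \mathbb P\big(H\text{ holds and the decoder does not output the activation pathway}\big).$$

The event $H$ expresses the sparsity and magnitude hypotheses of [1]. It is an event because the intermediate representations depend on the signs. The *forward pass* is the decoder which, for $l=1,\dots,L$, multiplies by $(\mathbf A^{(l)}D^{(l)})^\top$ and keeps the $|\operatorname{supp}\mathbf x^{(l)}|$ entries of largest magnitude.

### 2.2 Existing guarantees and lower bounds

Layered basis pursuit recovers every noiseless pathway with $S<\frac12(1+\mu^{-1})$, whatever the depth and dynamic range [2]. Further stability results for the deterministic model appear in [4, 5]. In our normalisation, the condition in [1] for recovering layer $l$ with probability $1-\delta$ is
$$S\le\frac1{\kappa^2\mu^2}\left(\frac1{8\ln(2Mn_l/\delta)}-\zeta_{l-1}^2\right),\tag{1}$$
where $\zeta_{l-1}$ bounds the error inherited from the previous layer.

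The classical obstructions at sparsity $\mu^{-1}$, such as the regular simplex and the Dirac comb, use specially chosen signs (see [6, 7]). They can be avoided using generic coefficients on linearly independent supports [7], or supports which are partly or wholly random [8, 9]. Converses for arbitrary decoders are known for noisy random measurements [10], and recently for noisy random ReLU networks [11]. We know of no earlier depth dependent converse for arbitrary decoders in the noiseless DCSC model.

## 3 Limits on the recovery of dense activation pathways

With coherence $\mu$, a set of $\lceil1/\mu\rceil+1$ columns can be linearly dependent. A layer can then add a signed sum of $s$ activations, with weights about $\mu$, to another neuron, and erase that sum from the rest of its output. The decoder sees this as noise of variance about $\kappa^2\mu^2s$. Our deep example carries one feature across the spatial domain so that it meets fresh noise of this kind every few layers. The analysis uses the following standard facts.

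**Theorem 3.1 (see [12, Chapters 7 and 8] and [13, Chapter 2]).** *Let $\varepsilon,\varepsilon'$ be independent Rademacher vectors.*

(a) $\mathbb P(|\langle\alpha,\varepsilon\rangle|\ge t)\le2\exp(-t^2/(2\|\alpha\|_2^2))$ *for $t>0$.*

(b) *If $C$ has zero diagonal, then $\mathbb E\exp(\varepsilon^\top C\varepsilon)\le\mathbb E\exp(4\varepsilon^\top C\varepsilon')$.*

(c) *Any test between equally likely densities $p,q$ errs with probability at least $\frac14(\int\sqrt{pq})^2$.*

Throughout, $S$ and $L$ are positive integers, $\mu\in(0,1)$, $d=\lceil1/\mu\rceil$ and $\lambda=\ln N$. We assume
$$\kappa\ge10^3,\qquad (Ld)^{12}\le N\le\exp\left(\frac1{32\kappa^2\mu}\right).\tag{2}$$
Up to a constant, the last inequality says that (1) with $\zeta_{l-1}=0$ exceeds the bottleneck. No constants have been optimised. Define
$$\Theta=\frac1{\kappa^2\mu^2\lambda J},\qquad J=\begin{cases}1,&L=1,\\ L+\lambda,&L\ge2.\end{cases}$$
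Our main contribution is the following.

**Theorem 3.2.** *Assume (2). If $S>\max\{d,10^8\Theta\}$, then there is a network of depth $L$, size at most $N$ and coherence at most $\mu$ on which every decoder has risk at least $1-N^{-1/4}$.*

To show that this is sharp, we also prove a matching guarantee using standard tools.

**Proposition 3.3.** *Assume (2). If $S\le\max\{d,10^{-4}\Theta\}$, then every network of depth $L$, size at most $N$ and coherence at most $\mu$ has a decoder with risk at most $2/N$.*

These results have three implications for (1).

- For one layer, (1) is optimal among all decoders up to a constant, including its logarithm and its factor $\kappa^{-2}$.
- No decoder can dispense with the inherited error. A second layer already costs another factor $\ln N$, and $L$ layers cost $L+\ln N$.
- If $L\ge10^8/(\kappa^2\mu\lambda)$, both thresholds equal $\lceil1/\mu\rceil$. By (3) below, this includes every $L\ge1/\mu$. One extra activation per stripe then raises the optimal worst case risk from at most $2/N$ to at least $1-N^{-1/4}$.

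We prepare for Theorem 3.2 with three lemmas. Put $W=9000\,d^2/(\kappa^2\lambda)$. From (2) we have $\lambda\ge12\ln d>8$ and $d\ge32\kappa^2\lambda$, so $d>10^8$. Using also $d\le2/\mu$, the hypotheses of the theorem give
$$\lambda\ge200,\qquad 4d\le W\le\frac{d^2}{100\lambda},\qquad S\ge d+1,\qquad SJ\ge1000W.\tag{3}$$
The first lemma provides the dependent columns by deforming a regular simplex.

**Lemma 3.4.** *Let $R,s$ be integers with $1\le R\le\lambda/10$ and $d'\le s\le2W$, where $d'=d+1-R$. There is a square matrix $B_{R,s}$ with unit columns and coherence at most $1/d$ which annihilates $\mathbf v=(\mathbf 1_R,\frac{d'}s\mathbf 1_s)$. For $R=1$ we may take*
$$B_{1,s}=\begin{pmatrix}1&-\frac1d\mathbf 1^\top\\[2pt]0&\beta\,(I-\frac1s\mathbf 1\mathbf 1^\top)\end{pmatrix}\quad\text{with}\quad1\le\beta\le\sqrt{1+1/d}.\tag{4}$$

*Proof.* Let
$$\rho=\frac{1-Rs/(dd')}{s-1}.$$
By (3), $Rs\le d^2/500\le dd'$, so $\rho\ge0$. Moreover $\rho$ decreases in $s$ and equals $1/d$ at $s=d'$, so $\rho\le1/d$.

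Let $G$ have unit diagonal, entries $-\rho$ between distinct indices among the last $s$, and entries $-1/d$ elsewhere. The first $R$ entries of $G\mathbf v$ equal $1-(R-1)/d-d'/d=0$. The others equal $-R/d+(d'/s)(1-(s-1)\rho)=0$. Since $G\mathbf v=0$, for every $\mathbf z$,
$$\mathbf z^\top G\mathbf z=\sum_{i<j}(-G_{ij})v_iv_j\left(\frac{z_i}{v_i}-\frac{z_j}{v_j}\right)^2\ge0.$$
Any square $B$ with $B^\top B=G$ now has the required properties. For $R=1$, multiplying out shows that (4) with $\beta^2=1+\rho$ is such a matrix. ∎

The second lemma fits any such matrix into the first layer, whose output has only one channel.

**Lemma 3.5.** *Let $w=8d^6$, $M\ge2w$ and $n\le d^2$. Let $B\in\mathbb R^{n\times n}$ have unit columns and coherence at most $1/d$. There is an $\mathbf A^{(1)}$ of width $w$ and coherence at most $1/d$ for which $\mathbf x^{(0)}$ is a function of the vector $\mathbf y$ obtained by applying $B$ to $D^{(1)}\mathbf x^{(1)}$ at each site.*

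*Proof.* Choose a prime $p\in[d^3,2d^3]$. By Erdős and Turán [14], the set
$$\Gamma=\{2pk+(k^2\bmod p):0\le k<p\}\subset[0,w)$$
has distinct nonzero differences. As $M\ge2w$, two distinct cyclic shifts of $\Gamma$ share at most one point.

Let the columns of $F$ be the normalised indicators of $n$ disjoint $d$-element subsets of $\Gamma$, and use the columns of $FB$ as filters. Since $F^\top F=I$, inner products at the same site are those of $B$. Each filter is supported on $\Gamma$ and has entries of magnitude at most $d^{-1/2}$. Inner products at different sites therefore have magnitude at most $1/d$. Finally, $\mathbf x^{(0)}$ is obtained by applying to $\mathbf y$ the convolutional matrix with filters $F$. ∎

All our networks share one layout. Every layer has width $w=8d^6$ and at most $d^2$ channels, and the first layer comes from Lemma 3.5. Put $\Delta=w-1$. The sites are divided into $K=\lfloor N^{1/4}\rfloor$ *cells*, each of $(L+2)\Delta$ sites numbered from $0$. The size is then at most
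$$24L^2d^8K\le(Ld)^9N^{1/4}\le N.$$
A stripe meets at most $2w\le3\Delta$ consecutive sites. In each construction the activations stay in their own cell, and no stripe contains activations from two cells.

We draw the input at random, independently across cells and independently of the signs. In each cell two neurons, the *markers*, take the values $(1,0)$ or $(0,1)$ with equal probability. Certain other neurons, the *masks*, take independent values $\xi_j$ with density
$$f(t)=\frac6\kappa\sin^2\frac{3\pi t}\kappa,\qquad t\in[\kappa/3,\,2\kappa/3].$$
This is the classical density of least Fisher information on an interval (see [15]). All other inputs are zero. The part of $\mathbf y$ in a cell is a linear function $\Psi(\xi,b_1,b_2)$ of its masks and markers, and $\Psi$ depends only on the signs in that cell.

**Lemma 3.6.** *Suppose that, with probability at least $N^{-1/10}$ over the signs of a cell, there is a vector $\mathbf h$ with*
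$$\Psi(\mathbf h,-1,1)=0,\qquad\|\mathbf h\|_\infty\le5,\qquad\|\mathbf h\|_2^2\le25+9d^2/W.\tag{5}$$
*Then any function of $\mathbf y$ and the signs identifies the active markers of all $K$ cells with probability at most $1/N$.*

*Proof.* Fix signs for which $\mathbf h$ exists. Then $\Psi(\xi,1,0)=\Psi(\xi+\mathbf h,0,1)$ for all $\xi$. Identifying the active marker is thus at least as hard as distinguishing the laws of $\xi$ and $\xi+\mathbf h$.

The function $\sqrt f$, extended by zero, is Lipschitz and satisfies $\|(\sqrt f)'\|_2^2=9\pi^2/\kappa^2$. Hence for $|a|\le5$,
$$\int\sqrt{f(t)f(t-a)}\,dt=1-\tfrac12\big\|\sqrt f-\sqrt{f(\cdot-a)}\big\|_2^2\ge1-\frac{9\pi^2a^2}{2\kappa^2}\ge e^{-50a^2/\kappa^2}.$$
Multiplying over the masks and applying Theorem 3.1(c), the conditional probability of error is at least
$$\tfrac14e^{-100\|\mathbf h\|_2^2/\kappa^2}\ge\tfrac14e^{-2500/\kappa^2}e^{-\lambda/10}\ge\tfrac18N^{-1/10}.$$
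Averaging over the signs, the optimal error in one cell is at least $N^{-1/5}/8$.

The cells are independent, so the posterior distribution of the markers is a product and an optimal rule treats each cell separately. Its probability of success is at most
$$(1-N^{-1/5}/8)^K\le\exp(-N^{1/20}/16)\le1/N,$$
where the last step uses $\lambda\ge200$. ∎

We can now give the three constructions.

*Proof of Theorem 3.2.* In each case we verify the hypothesis of Lemma 3.6. We also find an event $E\subseteq H$, of probability at least $1-4N^{-1/3}$, on which all the support cardinalities take fixed values.

This suffices. A decoder supplied with those fixed values is a function of $\mathbf y$ and the signs, and recovering the pathway requires identifying every active marker. Therefore
$$\mathbb P(H\text{ and failure})\ge1-4N^{-1/3}-N^{-1}\ge1-N^{-1/4}.$$
As this holds on average over the input, it holds for some fixed input.

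Cases 2 and 3 use the orthonormal vectors
$$\mathbf o_0=\tfrac13(1,2,2),\qquad\mathbf o_1=\tfrac13(2,1,-2),\qquad\mathbf o_2=\tfrac13(2,-2,1),$$
which satisfy
$$5\mathbf o_0+\mathbf o_1+\mathbf o_2=(3,3,3),\qquad\tfrac12\mathbf o_0+\mathbf o_1+\mathbf o_2=(\tfrac32,0,0).\tag{6}$$

**Case 1: $L=1$.** Take $s=\lceil W\rceil$ and $B=B_{2,s}$. At site $0$ of each cell, the first two channels are markers and the rest are masks. Each cell has $s+1\le S$ nonzeros, so $E$ can be the sure event.

With probability $1/4$ the marker signs are $(-1,+1)$. In that event take $h_j=\varepsilon_jd'/s$, where $\varepsilon_j$ is the sign of mask $j$. Then $D^{(1)}$ maps the input $(\mathbf h,-1,1)$ to the kernel vector of $B$. Since $\|\mathbf h\|_\infty\le1$ and $\|\mathbf h\|_2^2\le d^2/W$, condition (5) holds.

**Case 2: $2\le L\le\lambda$.** Here we spread the markers over many neurons, whose signs occasionally align. Take
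$$r=\lfloor\lambda/30\rfloor,\qquad s=\min\{S-3r,\lceil W\rceil\},\qquad B=B_{3r,s}.$$
Lemma 3.4 applies because $S\ge d+1$. By (3), $S-3r\ge S/2\ge250W/\lambda$. As $r\ge\lambda/60$, it follows that $rs\ge W$.

Below the top layer, the channels consist of $r$ triples and a block of $s$ further channels. The matrix $\mathbf A^{(L)}$ acts at each site separately and has the following orthonormal filters:

- $r$ *carriers*, the $i$th equal to $\mathbf o_0$ on triple $i$;
- two markers, equal to $\mathbf o_1/\sqrt r$ and $\mathbf o_2/\sqrt r$ respectively on every triple;
- the $s$ standard basis vectors of the block.

The matrices $\mathbf A^{(2)},\dots,\mathbf A^{(L-1)}$ are identities. The input is placed at site $0$, with the carriers and the block as masks.

Every entry of every triple there has magnitude in $[\kappa/9-1,\,4\kappa/9+1]$. Each cell has $r+1+s$ nonzeros at the top layer and $3r+s\le S$ at the others. Again $E$ can be the sure event.

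Suppose that the marker signs are $(-1,+1)$, and that for each of the $3r$ triple entries the product of its signs in layers $L-1,\dots,1$ is $+1$. This has probability $2^{-3r-2}\ge N^{-1/10}$. Give $\mathbf h$ the entries $\pm5/\sqrt r$ on the carriers, chosen to be positive after applying $D^{(L)}$. Give it the entries $\pm3d'/(s\sqrt r)$ on the block, chosen to be positive after applying all $L$ sign matrices. By (6), the input $(\mathbf h,-1,1)$ yields
$$D^{(1)}\mathbf x^{(1)}=\frac3{\sqrt r}\Big(\mathbf 1_{3r},\frac{d'}s\mathbf 1_s\Big)$$
at site $0$, and $B$ annihilates this vector. Finally $\|\mathbf h\|_\infty\le5$ and $\|\mathbf h\|_2^2\le25+9d^2/(rs)$, which gives (5).

**Case 3: $L>\lambda$.** Choose integers $s,T$ with
$$d\le s\le S-1,\qquad1\le T\le(L-2)/3,\qquad W/4\le sT\le W/2.$$
To see that they exist, note that under the first two constraints the smallest product is $d\le W/4$ and the largest is at least $SL/8\ge W$. Increasing either factor by one at most doubles the product.

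*The network.* Below the top layer there are one triple and $T$ blocks of $s$ channels. We call the first channel of the triple the *probe*. The top layer is as in Case 2 with $r=1$, acting as the identity on every block. Put $l_t=L-1-3t$ for $t=1,\dots,T$. Each layer $l\le L-1$ acts in two steps.

1. If $l=l_t$, it applies (4) to the probe and block $t$ at every site, and fixes the other channels. Otherwise it applies the identity.
2. If $l\ge2$, it then shifts the probe channel forward by $\Delta$ sites.

For $l=1$, the matrix of step 1 is the $B$ of Lemma 3.5. Step 2 is a permutation of the output, so every layer is convolutional, with width $w$ and coherence at most $1/d$.

Place the carrier and markers at site $0$, and the masks $\xi_{t1},\dots,\xi_{ts}$ of block $t$ at site $3t\Delta$. The carrier is also a mask. In $\mathbf x^{(l)}$ the probe is supported at site $(L-1-l)\Delta$, so it reaches block $t$ exactly at layer $l_t$. A stripe meets at most one of the sites $0,3\Delta,\dots,3T\Delta$. Hence it always has at most $s+1\le S$ nonzeros.

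Let $z$ be the value of the probe in $\mathbf x^{(L-1)}$, and $\tau_t$ the product of the signs it meets in layers $L-1,\dots,l_t$. Let $\eta_{tj}$ be the product of the signs met by $\xi_{tj}$ in layers $L,\dots,l_t$, and put $Z_t=\sum_j\eta_{tj}\xi_{tj}$. By (4) and induction, immediately after layer $l_t$ the probe and the entries of block $t$ are respectively
$$\tau_t\Big(z-\frac1d\sum_{k\le t}\tau_kZ_k\Big)\qquad\text{and}\qquad\beta\Big(\eta_{tj}\xi_{tj}-\frac{Z_t}s\Big).\tag{7}$$
Apart from these updates, values below the top layer change only in sign.

*Admissibility.* Given the input and the $\tau_t$, the $\eta_{tj}$ are independent Rademacher variables. Since $|\xi_{tj}|\le2\kappa/3$, Theorem 3.1(a) gives
$$\mathbb P\Big(\frac{|Z_t|}s\ge\frac\kappa6\Big)\le2e^{-s/32},\qquad\mathbb P\Big(\frac1d\Big|\sum_{k\le t}\tau_kZ_k\Big|\ge\frac\kappa{18}\Big)\le2e^{-d^2/(288sT)}.$$
Both bounds are at most $2N^{-3/4}$, because $s\ge32\lambda$ and
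$$\frac{d^2}{288sT}\ge\frac{d^2}{144W}=\frac{\kappa^2\lambda}{1296000}\ge\frac{3\lambda}4.$$
Let $E$ be the event that none of these deviations occurs in any cell. As $KT\le N^{1/4}d^2\le N^{5/12}$, we have $\mathbb P(E)\ge1-4N^{-1/3}$.

The entries of the triple start with magnitudes in $[\kappa/9-1,\,4\kappa/9+1]$. On $E$, (7) shows that the magnitude of the probe stays within $\kappa/18$ of its initial value, and that block magnitudes stay in $[\kappa/6,\,5\beta\kappa/6]$. All of these lie in $[1,\kappa]$. Thus $E\subseteq H$, and the cardinalities are fixed on $E$.

*The kernel vector.* With probability $1/4$ the marker signs are $(-1,+1)$. In that event give $\mathbf h$ the carrier entry $\pm\frac12$, chosen to be positive after applying $D^{(L)}$, and the block entries
$$h_{tj}=\tau_t\eta_{tj}\frac{3d}{2sT}.$$
For the input $(\mathbf h,-1,1)$, the triple is $(\frac32,0,0)$ by (6), and $Z_t=3d\tau_t/(2T)$. By (7), every block vanishes when the probe meets it, and the final value of the probe is
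$$\pm\Big(\frac32-\frac1d\cdot T\cdot\frac{3d}{2T}\Big)=0.$$
Thus $\Psi(\mathbf h,-1,1)=0$. Also $\|\mathbf h\|_\infty\le\frac32$ and $\|\mathbf h\|_2^2=\frac14+9d^2/(4sT)\le\frac14+9d^2/W$. This verifies (5) and completes the proof. ∎

It remains to prove the matching guarantee. Its second half adapts the familiar principle that errors of independent random near-isometries add in squares, as used for example in sketching [16].

*Proof of Proposition 3.3.* Put $\theta=\kappa\mu\sqrt S$.

**Thresholding with least squares.** Suppose that $S\le d$ or $L=1$. Then $\theta^2\le1/(16\lambda)$, by (2) or by $S\le10^{-4}\Theta$. Condition on an admissible $\mathbf x^{(l)}$, which is independent of $D^{(l)}$. By Theorem 3.1(a), a given entry of $(\mathbf A^{(l)}D^{(l)})^\top\mathbf x^{(l-1)}-\mathbf x^{(l)}$ has magnitude at least $\frac12$ with probability at most
$$2e^{-1/(8\theta^2)}\le2N^{-2}.$$
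So on $H$, outside an event of probability $2/N$, thresholding the exact $\mathbf x^{(l-1)}$ finds $\operatorname{supp}\mathbf x^{(l)}$ at every layer. This settles $L=1$.

If $S\le d$, then $(S-1)\mu<1$, so the Gram matrix of the active columns is strictly diagonally dominant. Least squares on the support then returns $\mathbf x^{(l)}$ exactly, and induction on $l$ recovers the pathway.

**The forward pass.** Otherwise $\theta^2\lambda(L+\lambda)\le10^{-4}$. We first record a moment bound. Let $C$ have zero diagonal and singular values $\sigma_j$, and let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors. For $|t|\,\|C\|_F\le\frac16$, Theorem 3.1(b) and two uses of $\cosh x\le e^{x^2/2}$ give
$$\mathbb Ee^{t\varepsilon^\top C\varepsilon}\le\mathbb Ee^{4t\mathbf g^\top C\mathbf g'}=\prod_j(1-16t^2\sigma_j^2)^{-1/2}\le e^{16t^2\|C\|_F^2}.\tag{8}$$

Let $P_k$ project onto $\operatorname{supp}\mathbf x^{(k)}$ for $k\ge1$, and let $P_0=I$. Define
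$$\mathbf z^{(0)}=\mathbf x^{(0)},\qquad\mathbf z^{(k)}=(\mathbf A^{(k)}D^{(k)})^\top P_{k-1}\mathbf z^{(k-1)}.$$
If $H$ holds and $\|\mathbf z^{(l)}-\mathbf x^{(l)}\|_\infty<\frac12$ for all $l$, then by induction the forward pass computes $P_l\mathbf z^{(l)}$ and succeeds.

Fix a neuron $i$ at layer $l$. Set $\mathbf u^{(l)}=\mathbf e_i$ and $\mathbf u^{(k-1)}=P_{k-1}\mathbf A^{(k)}D^{(k)}\mathbf u^{(k)}$, so that $z_i^{(l)}=\langle\mathbf u^{(0)},\mathbf x^{(0)}\rangle$. Write $G$ for the Gram matrix of $\mathbf A^{(k)}$ and $\varepsilon$ for the diagonal of $D^{(k)}$, and put
$$X_k=\sum_{p\ne q}G_{pq}u_p^{(k)}x_q^{(k)}\varepsilon_p\varepsilon_q,\qquad Y_k=\sum_{p\ne q}G_{pq}u_p^{(k)}u_q^{(k)}\varepsilon_p\varepsilon_q.$$
Since $P_{k-1}$ fixes $\mathbf x^{(k-1)}$,
$$\langle\mathbf u^{(k-1)},\mathbf x^{(k-1)}\rangle=\langle\mathbf u^{(k)},\mathbf x^{(k)}\rangle+X_k,\qquad\|\mathbf u^{(k-1)}\|_2^2\le\|\mathbf u^{(k)}\|_2^2+Y_k.\tag{9}$$

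Let $\chi_k$ indicate that $\mathbf x^{(k)}$ is admissible and $\|\mathbf u^{(k)}\|_2^2\le2$. The quantities $\chi_k,\mathbf u^{(k)},\mathbf x^{(k)}$ depend only on the signs above layer $k$. Given those signs, each of $\chi_kX_k$, $-\chi_kX_k$ and $\chi_kY_k$ has the form $\varepsilon^\top C\varepsilon$ with $\|C\|_F\le2\theta$.

Apply (8) with $t=8\lambda$, which is allowed since $\theta\lambda\le10^{-2}$. For each of the three sequences, taken in the order $k=l,\dots,1$, the maximal inequality for nonnegative supermartingales bounds the probability that some partial sum reaches $\frac12$ by
$$\exp(-t/2+64Lt^2\theta^2)\le N^{-3}.$$
If $H$ holds and no partial sum reaches $\frac12$, then (9) and downward induction show that every $\chi_k$ equals $1$. Consequently $|z_i^{(l)}-x_i^{(l)}|=|\sum_kX_k|<\frac12$. A union bound over the neurons gives risk at most $3N^{-2}\le2/N$. ∎

## 4 Concluding remarks

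Our contributions are a) a converse for the DCSC model that holds for every decoder and is tight up to an absolute constant, and b) the exact threshold $\lceil1/\mu\rceil$ at large depth. Under (2), no algorithm has a guarantee in terms of coherence that exceeds, by more than a constant factor, the better of the forward pass and thresholding with least squares.

These statements concern the worst dictionary and input, and the constants are far from practical. We have not determined the leading constant when $\Theta\gg1/\mu$, nor the smallest dynamic range for which the converse holds.

The proofs also indicate what a stronger guarantee could assume. If the active columns are linearly independent at every layer, the first half of the proof of Proposition 3.3 gives the single layer rate at any depth. This suggests controlling the conditioning of filters that fire together, in addition to their coherence.
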